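\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{Outlasting the Curse of Correlation:\\ The Forgetting Time of Max-Entropy Patrols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy maximization has been proposed as a way to protect patrols from an attacker who watches them. We ask how long his observations stay useful. We consider $k$ fully used patrollers who may move or wait on a connected undirected graph with $N$ cells, and marginal coverage probabilities that are constant in time and lie in $[\delta,1)$. We prove that the max-entropy patrol forgets its past within $(N/\delta)^{O(k)}$ steps, whatever the graph and the horizon. The exponential dependence on $k$ is necessary. There is a constant $\delta_0>0$ such that, for $\delta\le\delta_0$, suitable marginals on a path and a long horizon, one observed bit stays reliable for $(\delta_0/\delta)^k$ steps. Another implementation of the same marginals forgets everything in $O(1/\delta)$ steps. For $k\ge2$ and $\delta\le\min\{1/k,\delta_0^2\}$, the worst-case forgetting time of the max-entropy patrol is therefore $\delta^{-\Theta(k)}$.
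\end{abstract}

\section{Introduction}
In a spatio-temporal security game, a defender randomizes the routes of her patrollers so that each cell is covered with a prescribed probability at each time. An attacker who sees part of the realized routes can use it to predict the rest. Xu, Dughmi, Tambe and Noronha \cite{XDTN} call this the \emph{curse of correlation}. Their remedy is to choose, among all mixed strategies with the prescribed marginals, the one of maximum entropy. In their experiments with two patrollers, an observation made at the first time step loses its value as the attack is postponed. They give no bound on the speed of this decay.

The speed matters, because an attacker needs time to act on what he sees. It is also hard to guess. Entropy is maximized over the covered sets of the whole team, so the patrollers interact, and the weights that govern them are determined only implicitly by the marginals. This leads to our question: \emph{how long does a max-entropy patrol remember where it was seen?}

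We answer it for fully used patrollers on a connected undirected terrain with waiting allowed, and for time-independent marginals in $[\delta,1)$. First, we show that the memory can be exponential in the team size $k$, already on a path with $2k+1$ cells and with $\delta$ a small constant (Theorem~\ref{thm:lower}). Second, we show that entropy maximization is itself the cause: on a path, a moving version of comb sampling forgets in $O(1/\delta)$ steps for every $k$ (Proposition~\ref{prop:comb}). Third, in our main result, we prove that the max-entropy patrol always forgets within $(N/\delta)^{O(k)}$ steps (Theorem~\ref{thm:upper}). This is polynomial for a fixed number of patrollers, which is one of the two settings singled out in \cite{XDTN}. For small $\delta$ the bounds match up to the constant in the exponent (Corollary~\ref{cor:tight}).

\head{Related Work.}
The closest work is \cite{XDTN}, which builds on the leakage models of \cite{Xu15}. For one robot, George, Jafarpour and Bullo \cite{GJB} study the Markov chain of maximum entropy rate with a given stationary distribution; this is our case $k=1$. Mihelich et al.\ \cite{Mih} argue that maximizing entropy rate is close to minimizing mixing time. On the other hand, Burda et al.\ \cite{Burda} show that without marginal constraints the maximal entropy walk can localize on a small part of the graph. Here every cell is covered often, and the slow variable is how the team is divided between regions. We know of no earlier bounds on the forgetting time of max-entropy teams in terms of their marginals.

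Our lower bound is modelled on tunnelling through a Mott insulator and uses Peierls' contour method; see \cite{FFU} for rigorous work on such insulators. Our upper bound is a spectral gap estimate. Recent gap bounds for Lee--Yang Hamiltonians \cite{RT,BGLW} rely on a positive external field, whereas we fix the particle number and assume only a lower bound on the density. We use Lorentzian polynomials \cite{BH}, the volume polynomials of realizable bimatroids \cite{RU}, and the reverse Khovanskii--Teissier inequality \cite{LX,JL}. Other borrowed steps are credited where they occur.

\section{Preliminaries}
The terrain is a connected undirected graph $G$ on a set $V$ of $N$ cells. There are $k$ patrollers, $1\le k<N$, and $T$ time layers. In each step, every patroller waits or moves to an adjacent cell. A \emph{coverage vector} is an $x\in[\delta,1)^V$ with $\sum_vx_v=k$, where $\delta>0$. As in \cite{XDTN}, a pure strategy is the sequence $(S_1,\dots,S_T)$ of covered sets. A mixed strategy \emph{implements} $x$ if $\Pr(v\in S_t)=x_v$ for all $v,t$. This forces $|S_t|=k$, so the patrollers are fully used.

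We write $S-u+v$ for $(S\setminus\{u\})\cup\{v\}$ and $z^S$ for $\prod_{v\in S}z_v$. Distances between probability laws are in total variation.

\begin{definition}[Forgetting Time]
For $s<t$, let $\beta(s,t)$ be the distance between the joint law of $(S_1,\dots,S_s)$ and $(S_t,\dots,S_T)$ and the product of their laws. The \emph{forgetting time} is the least $\tau\ge1$ such that $\beta(s,t)\le1/4$ whenever $t-s\ge\tau$.
\end{definition}

If an attacker with payoffs in $[0,1]$ watches until time $s$ and attacks at time $t$ or later, his observations gain him at most $\beta(s,t)$, whichever cells he monitors.

\head{The Max-Entropy Patrol.}
Let $p_T$ be the unique implementation of $x$ with maximum entropy. It is a Markov chain, possibly inhomogeneous in time, because the Markov chain with the same laws of consecutive pairs is feasible and has no less entropy.

For $B,B'\subseteq V$, let $A(B,B')=1$ if some bijection $B\to B'$ sends each cell to itself or a neighbor, and let $A(B,B')=0$ otherwise. Given weights $\alpha\in\mathbb R_{>0}^V$ and $c>0$, put
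\[
M(B,B')=c\sqrt{\alpha^B\alpha^{B'}}\,A(B,B').
\]
This symmetric matrix has one block for each size $j=0,\dots,N$. Each block is irreducible, since $G$ is connected, and has a positive diagonal. Let $\lambda_j$ be its Perron eigenvalue, and let $\psi$ be the positive unit eigenvector of block $k$.

\begin{lemma}\label{lem:weights}
There are weights such that $\lambda_k=1$ and $\sum_{S\ni v}\psi(S)^2=x_v$ for every $v$.
\end{lemma}
\begin{proof}
Take $c=1$ and $\alpha_v=e^{\theta_v}$. The function $\log\lambda_k-\langle x,\theta\rangle$ is unchanged by adding a constant to $\theta$. It is at least $\max_{|S|=k}\sum_{v\in S}\theta_v-\langle x,\theta\rangle$, which is positive for nonconstant $\theta$ and grows linearly along rays. So it has a minimum. There its gradient $(\sum_{S\ni v}\psi(S)^2-x_v)_v$ vanishes. Now rescale $c$.
\end{proof}

For any such weights, $p^*(S_1,\dots,S_T)=\psi(S_1)\psi(S_T)\prod_{t<T}M(S_t,S_{t+1})$ is a stationary Markov chain implementing $x$. Let $\mu<1$ be the second largest absolute eigenvalue of block $k$, so that
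\begin{equation}\label{eq:mix}
|M^g(S,S')-\psi(S)\psi(S')|\le\mu^g\qquad\text{for all $k$-sets $S,S'$.}
\end{equation}
The next lemma transfers both of our bounds from $p^*$ to $p_T$.

\begin{lemma}\label{lem:window}
Let $L=\log(2N^k)$, $0<\epsilon\le1/2$ and $\ell\ge1$. For an absolute constant $C$, every subinterval of $[1,T]$ of length at least
$CL\epsilon^{-3}\big(\ell+\frac{L}{\epsilon(1-\mu)}\big)$
contains $\ell+1$ consecutive layers on which $p_T$ and $p^*$ are within distance $\epsilon$.
\end{lemma}
\begin{proof}
Let $\nu$ be the law on sequences of $k$-sets proportional to $\prod_{t<T}M(S_t,S_{t+1})$. Its normalizer is at most $N^k$. The expectation $h$ of $-\sum_{t<T}\log M(S_t,S_{t+1})$ is the same under all implementations of $x$, and the entropies satisfy $H(p_T)\ge H(p^*)\ge h$. Hence $\KL(p_T\|\nu)\le k\log N$.

Place $J=\lceil8L/\epsilon^3\rceil$ windows in the interval, at least $g$ steps from each other and from its ends. In the unnormalized $\nu$-law of these windows, replace the $J+1$ powers of $M$ that bridge the gaps by $\psi\psi^\top$, one at a time. By \eqref{eq:mix}, each replacement costs at most $N^{2k}\mu^g$ in $\ell_1$. The result has mass $\langle\one,\psi\rangle^2\ge1$ and is proportional to the law of $J$ independent windows of $p^*$. So the $\nu$-law is within $(J+1)N^{2k}\mu^g$ of that product law. This is at most $e^{-4L/\epsilon}$ for some $g=O(L/(\epsilon(1-\mu)))$.

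Suppose each window $j$ has an event $E_j$ with $p_T(E_j)>p^*(E_j)+\epsilon$. Let $E$ be the event that the average of $\one_{E_j}-p^*(E_j)$ exceeds $\epsilon/2$. Then $p_T(E)\ge\epsilon/2$, while Hoeffding's inequality gives $\nu(E)\le2e^{-4L/\epsilon}<e^{-2L/\epsilon}$. Thus
$\KL(p_T\|\nu)\ge p_T(E)\log(1/\nu(E))-\log2>k\log N$, a contradiction.
\end{proof}

\section{Long Memory under Entropy Maximization and a Remedy on Paths}

\subsection{One Bit That Lasts Exponentially Long}
Consider the path with cells $0,1,\dots,2k$. Call $0$ and $2k$ the \emph{ends}, the other even cells \emph{posts}, and the odd cells \emph{gaps}. If posts are covered often and gaps rarely, then $k-1$ patrollers usually hold the posts and the last one holds an end. To transfer the coverage to the other end, all $k$ gaps must be crossed. Under maximum entropy this turns out to be exponentially rare.

\begin{theorem}\label{thm:lower}
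There is an absolute constant $\delta_0>0$ such that, for all $k\ge2$ and $0<\delta\le\delta_0$, this path has a coverage vector $x\in[\delta,1)^V$ with $x_0=x_{2k}\in[0.495,0.505]$ and the following property. For every sufficiently large $T$ there is a time $s$ such that, for each integer $1\le t\le(\delta_0/\delta)^k$,
\[
p_T\big(\text{$S_s$ and $S_{s+t}$ each contain exactly one end, and it is the same end}\big)\ge0.96 .
\]
In particular, $p_T$ has forgetting time at least $(\delta_0/\delta)^k$.
\end{theorem}

\begin{proof}
Let $\kappa\in(0,1)$ be a small absolute constant, fixed below. Put $\delta_0=\kappa^2/2$ and $\xi=2\delta/\kappa\le\kappa$. Give weight $1$ to ends, $1/\kappa$ to posts and $\xi$ to gaps, and let $x$ be the marginal vector of the resulting chain $p^*$. Call a space-time node \emph{bad} if it is a covered gap or an uncovered post. On any fixed window, $p^*$ is the limit as $n\to\infty$ of the following law. Trajectories run over times $-n,\dots,n$, start and finish at $S^\circ=\{0,2,\dots,2k-2\}$, and have probability proportional to $\xi^{\#\text{bad gap nodes}}\kappa^{\#\text{bad post nodes}}$. We work with this law for large $n$.

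\emph{Clusters.} Link the $r$-th covered cell from the left at each time to the $r$-th at the next time. By uncrossing, as for the ordered matchings of \cite{XDTN}, these links are feasible moves. Draw a forward arc on every link that touches a gap. For each post $v$, draw a backward arc from $(v,t+1)$ to $(v,t)$ whenever these nodes are not linked. At every gap or post node, in-degree equals out-degree.

A \emph{cluster} is a connected component of these arcs. It is \emph{outer} if it touches an end, and \emph{inner} otherwise. Every bad node lies in a cluster. The arcs determine the bad nodes of a cluster: they are its gap nodes and those of its post nodes that meet no forward arc. For a union $\Gamma$ of clusters, let $\omega(\Gamma)$ be the product of the factors $\xi$ and $\kappa$ of its bad nodes. Every arc touches a bad node or an arc that does. Hence $\Gamma$ has at least $m/C_0$ bad nodes if it has $m$ arcs, for an absolute constant $C_0$.

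To \emph{erase} a cluster, delete the links under its forward arcs and add links under its backward arcs. This uncovers its gap nodes and covers its post nodes. Erasing a given inner cluster $\Gamma$ is an injective map to feasible trajectories, and it divides the weight by $\omega(\Gamma)$. So $\Gamma$ occurs with probability at most $\omega(\Gamma)$.

\emph{Outer clusters.} Fix a time $s$. Take the union of $\{s\}$ and the real time intervals spanned by the outer clusters, and let $[a,b]$ be its component containing $s$. Let $\Gamma_s$ be the union of the outer clusters lying within $[a,b]$. Exactly one end is covered at time $a$. This is clear if $a=-n$. Otherwise only inner clusters have arcs between times $a-1$ and $a$. They are circulations, so they have equally many forward and backward arcs there. Thus $k-1$ links avoid the ends, and the remaining link waits at an end. The same holds at time $b$.

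Erase $\Gamma_s$. Let the end patroller of time $a$ wait during $[a,s]$, and that of time $b$ during $[s,b]$. We obtain feasible trajectories on $[-n,s]$ and $[s,n]$ whose states at $s$ are equal or differ by the permutation $\sigma$ that swaps the ends. Relative to the normalizer, such pairs have total weight at most
\[
\big(M^{n+s}(I+\sigma)M^{n-s}\big)(S^\circ,S^\circ)\big/M^{2n}(S^\circ,S^\circ)\ \longrightarrow\ 1+\langle\psi,\sigma\psi\rangle\le2 .
\]
For a given value $\Gamma$ of $\Gamma_s$ the map is injective, since the arcs of $\Gamma$ record every change at the ends during $[a,b]$. Hence $\Pr(\Gamma_s=\Gamma)\le3\omega(\Gamma)$ for all $\Gamma$, once $n$ is large.

\emph{Counting.} If $\Gamma_s$ has $m$ arcs, then $b-a\le m$. Adding both end columns over $[a,b]$ and an edge between $(0,s)$ and $(2k,s)$ makes it connected, with at most $3m+1$ edges in a graph of bounded degree. So there are at most $C_1^m$ possibilities, for an absolute constant $C_1$. The same bound holds for inner clusters through a given node. Choose $\kappa$ so that $\sum_{m\ge1}C_1^m\kappa^{m/C_0}\le1/300$. Then
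\begin{gather*}
\Pr(\Gamma_s\ne\emptyset)\le0.01,\qquad \Pr(\text{a given node is bad})\le0.02,\\
\Pr(\Gamma_s\text{ meets all $k$ gaps})\le0.01\,(\xi/\kappa)^k .
\end{gather*}
For the last bound, extract a factor $\xi/\kappa$ from each of $k$ bad gap nodes.

\emph{Memory.} If $\Gamma_0=\Gamma_t=\emptyset$, then exactly one end is covered at each of the times $0$ and $t$. If the ends differ, some outer cluster between these times has nonzero net flow into cell $0$. By conservation it also touches cell $2k$, so it meets all gaps. The event in the theorem therefore has $p^*$-probability at least $0.98-0.01\,t(\xi/\kappa)^k$. This is at least $0.97$ for $t\le(\kappa/\xi)^k=(\delta_0/\delta)^k$.

\emph{Marginals.} Posts have coverage at least $0.98$. By reflection symmetry, $x_0=x_{2k}\in[0.495,0.505]$. Let $v$ be a gap and $u$ an adjacent post. With probability at least $0.9$, cell $u$ is covered at times $-1,0,1$ and both of its neighbors are uncovered at time $0$. Moving this patroller to $v$ at time $0$ is then feasible and injective, and multiplies the weight by $\xi\kappa=2\delta$. Hence $x_v\ge\delta$.

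Lemma~\ref{lem:window} with $\epsilon=0.01$ now gives the bound $0.96$ for $p_T$. Under the product law the event has probability below $0.51$, so $\beta(s,s+t)>1/4$.
\end{proof}

To see the cost, consider the zero-sum game in which attacking cell $v$ pays $1/(1-x_v)$ if it is uncovered and $0$ otherwise. Without leakage, $x$ is the unique optimal coverage and the attacker earns $1$. Against $p_T$, he looks once at cell $0$. He later attacks that cell if it was uncovered, and cell $2k$ if it was covered. This earns more than $1.9$ after any delay up to $(\delta_0/\delta)^k$.

\subsection{Are the Marginals to Blame?}
They are not. We take comb sampling \cite{Madow,Tsai} and let the comb slide at a persistent random speed, in the spirit of lifted Markov chains \cite{DHN}.

\begin{proposition}\label{prop:comb}
On a path, every coverage vector $x\in[\delta,1)^V$ has an implementation with $\beta(s,t)=0$ whenever $t-s\ge2\lceil1/\delta\rceil$.
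\end{proposition}
\begin{proof}
Partition $[0,k]$ into consecutive intervals of lengths $x_v$. For $U\in[0,1]$, put patroller $r$ in the cell whose interval contains $U+r-1$. These cells are distinct, and a uniform $U$ gives marginals $x$. Changing $U$ by at most $\delta$ moves each patroller by at most one cell.

Let $\ell=\lceil1/\delta\rceil$. At times divisible by $\ell$, draw $\theta_t$ independently and uniformly from the circle $\mathbb R/2\mathbb Z$. In between, interpolate at constant speed along the shorter arc. By rotation invariance, every $\theta_t$ is uniform. Its distance $U_t$ from $0$ is thus uniform on $[0,1]$, and $|U_{t+1}-U_t|\le\delta$. If $t-s\ge2\ell$, the past and the future depend on disjoint sets of draws.
\end{proof}

With $\delta=\delta_0/2$, the marginals of Theorem~\ref{thm:lower} can thus be implemented with forgetting time $O(1)$, while maximum entropy needs at least $2^k$ steps.

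\section{Forgetting on Every Connected Terrain}
We now show that no terrain is much worse than the path.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every connected undirected terrain, every coverage vector $x\in[\delta,1)^V$, every $T$ and every $\epsilon\in(0,1)$, the max-entropy patrol satisfies
\[
\beta(s,t)\le\epsilon\qquad\text{whenever}\qquad t-s\ge(N/\delta)^{Ck}\epsilon^{-4}.
\]
Moreover, the stationary chain $p^*$ has spectral gap $1-\mu\ge(\delta/N)^{Ck}$.
\end{theorem}

Since $N\le k/\delta$, our two theorems combine as follows.

\begin{corollary}\label{cor:tight}
Let $k\ge2$ and $\delta\le\delta_0$. The largest forgetting time of $p_T$, over all connected undirected terrains, coverage vectors in $[\delta,1)^V$ and horizons, lies between $(\delta_0/\delta)^k$ and $(k/\delta)^{O(k)}$. If $\delta\le\min\{1/k,\delta_0^2\}$, it is $\delta^{-\Theta(k)}$.
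\end{corollary}

The proof compares teams of different sizes. We first show that \emph{some} team of $O(k)$ patrollers can relay a patroller between any two cells. We then show that \emph{every} long-lived team of $k-1$ patrollers can do so, between cells where an added patroller is also long-lived. It follows that all long-lived states of $k$ patrollers have nearly the same future.

\subsection{Inequalities for Teams of Different Sizes}
Let $\V$ be the class of \emph{volume polynomials}. These are the limits of nonnegative multiples of the intersection numbers $(\sum_ez_eH_e)^d$, where the $H_e$ are nef divisors on an irreducible complex projective variety of dimension $d$. We use only the following known facts.
\begin{itemize}
\item[(V1)] $\V$ is closed under products and under substituting nonnegative linear forms for the variables \cite[\S5]{RU}. By ample approximation and Bertini's theorem, it is closed under partial derivatives. Hence it is closed under taking the coefficient of a monomial in some of the variables.
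\item[(V2)] $\V$ contains the basis generating polynomial of every matroid realizable over $\mathbb C$ \cite{AB}; see also \cite[\S5]{RU}.
\item[(V3)] Members of $\V$ are Lorentzian. The multi-affine part of a Lorentzian polynomial is Lorentzian. Nonzero Lorentzian polynomials are log-concave on the positive orthant, and bivariate ones have log-concave coefficients \cite{BH}.
\item[(V4)] For $f\in\V$ and nonnegative vectors $a,b,u$, we have $f(b)\,\partial_uf(a)\le\partial_uf(b)\,\partial_bf(a)$. This is the inequality $(H_b^d)(H_uH_a^{d-1})\le d\,(H_uH_b^{d-1})(H_bH_a^{d-1})$ for nef divisors \cite{LX}, \cite[Theorem~1.1]{JL}.
\end{itemize}

For multi-affine $f$, let $f_S$ be the coefficient of $z^S$. We also consider polynomials whose degree equals the number of variables, and in which the product of all variables has a coefficient $Z>0$. For disjoint sets $U,W$ of variables, let $Z\rho(U,W)$ be the coefficient of the monomial with exponent $0$ on $U$, $2$ on $W$ and $1$ elsewhere. Write $\rho(a,b)$ for singletons, and set $\rho(a,a)=1$.

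The next lemma collects short consequences of (V1)--(V4), for which we claim no novelty. Part (c) is the analogue of an inequality for near-perfect matchings in \cite{JSV}. Coefficients of this kind also arise in counting common bases of matroids \cite{CL,OAI}.

\begin{lemma}\label{lem:tools}
\begin{itemize}
\item[(a)] If $f\in\V$ is multi-affine and $u\in S\setminus S'$, then
$\sqrt{f_Sf_{S'}}\le\sum_{v\in S'\setminus S}\sqrt{f_{S-u+v}f_{S'-v+u}}$.
\item[(b)] If $f$ is multi-affine and Lorentzian with $f_S>0$, then
$f(\one)\le f_S\exp\big(\sum_{u\in S,v\notin S}f_{S-u+v}/f_S\big)$.
\item[(c)] For $f\in\V$ with $Z>0$ as above, $\rho(a,b)\rho(b,c)\le\rho(a,c)$.
\item[(d)] For such $f$, let $|U|=|W|=r\ge1$. If positive numbers $w$ satisfy $w_a\rho(a,b)\le w_b$ for all $a\in U$, $b\in W$, then $\rho(U,W)\le(er)^rw^W/w^U$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Differentiate in the variables of $S\cap S'$, so that the sets become disjoint. Apply (V4) in the coordinate direction $u$, with $a=\one_{S-u}$ and with $b$ positive exactly on $S'$. This gives
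$f_Sf_{S'}\le(\sum_vf_{S'-v+u}/b_v)(\sum_vb_vf_{S-u+v})$. Take the infimum over $b$.

(b) Bound $\log f(\one)$ by the tangent plane of $\log f$ at $\one_S$.

(c) For distinct $a,b,c$, take the coefficient of the product of all other variables, and differentiate in $c$. The resulting quadratic has Hessian entries $Q_{ab}=Z$, $Q_{bb}=2Z\rho(a,b)$, $Q_{ac}=2Z\rho(b,c)$ and $Q_{bc}=2Z\rho(a,c)$. By (V4), $Q_{bb}Q_{ac}\le2Q_{ab}Q_{bc}$, which is the claim. If $a=c\ne b$, use $Q_{aa}Q_{bb}\le2Q_{ab}^2$ for the quadratic in $a,b$. The other cases are trivial.

(d) Take the coefficient of the product of the variables outside $U\cup W$, differentiate in each variable of $W$, and keep the multi-affine part. The sets $U$, $U-a+b$ and $W$ now have coefficients $Z$, $2Z\rho(a,b)$ and $2^rZ\rho(U,W)$. Scale each $a\in U$ by $1/w_a$ and each $b\in W$ by $1/(2rw_b)$. The $r^2$ ratios in (b), with $S=U$, become at most $1/r$. Hence $r^{-r}\rho(U,W)w^U/w^W\le e^r$.
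\end{proof}

For a matrix $E$ indexed by subsets of $V$, put $F_E(y,z)=\sum_{B,B'}E(B,B')y^{V\setminus B}z^{B'}$. Then $F_A$ is the basis generating polynomial of the columns of $[\,I\mid\Xi\,]$, where $\Xi$ has generic entries on the diagonal and at adjacent pairs, and zeros elsewhere. So $F_A\in\V$, and $F_M\in\V$ by rescaling. Since $F_{EE'}(y,z)$ is the coefficient of $q^V$ in $F_E(y,q)F_{E'}(q,z)$, every $F_{M^t}$ is in $\V$.

Identifying all $y$'s and all $z$'s shows that the sum of the entries of block $j$ of $M^t$ is log-concave in $j$. Taking $t$-th roots and letting $t\to\infty$, we find that $\lambda_j$ is log-concave. (This argument appears for token graphs in Wei \cite{Wei}, who also credits independent work of Jiang.) Multiplying $\alpha$ by a constant and adjusting $c$, we can arrange $\lambda_{k-1}=\lambda_k=1$ without changing block $k$. Log-concavity then gives $\lambda_j\le1$ for all $j$. We keep this normalization, under which $\|M\|=1$.

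Let $P=M^2$. Write $e_B$ for the coordinate vector of $B$, and put
\[
D_t(B)=P^t(B,B),\qquad \phi_t(B)=M^te_B\big/\sqrt{D_t(B)} .
\]
The unit vector $\phi_t(B)$ describes the future of $B$. Informally, $B$ is long-lived if $D_t(B)$ is not small. Since $0\preceq P\preceq I$, the number $D_t(B)\le1$ is nonincreasing in $t$, and
\begin{equation}\label{eq:psd}
P^t(B,B')^2\le D_t(B)D_t(B'),\qquad\|P^t-P^{t+s}\|\le s/t .
\end{equation}
Let $d(B)=M(B,B)=c\alpha^B\le1$. Since $M(B,B')=\sqrt{d(B)d(B')}A(B,B')$, for $t\ge1$ we have
\begin{equation}\label{eq:diag}
d(B)\ge N^{-|B|}D_t(B),\qquad P(B,B')\ge\min\{d(B),d(B')\}^2A(B,B').
\end{equation}

\begin{lemma}\label{lem:merge}
If $D_t(B),D_t(B')\ge\theta>0$ and $P^s(B,B')\ge\eta>0$, then $\|\phi_t(B)-\phi_t(B')\|^2\le s/(t\eta\theta)$.
\end{lemma}
\begin{proof}
Let $g=\phi_t(B)-\phi_t(B')$ and $f=M^tg$. Then $f(B)=\frac12\sqrt{D_t(B)}\|g\|^2$ and $f(B')=-\frac12\sqrt{D_t(B')}\|g\|^2$. The form $\mathcal E(f)=\langle f,(I-P^s)f\rangle$ is nonnegative. Splitting $f$ into its positive and negative parts and using \eqref{eq:psd},
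\[
\frac st\|g\|^2\ge\mathcal E(f)=\mathcal E(|f|)+4\langle f_+,P^sf_-\rangle\ge\eta\theta\|g\|^4.\qedhere
\]
\end{proof}

From now on, $\Lambda=N/\delta>2$ and $K=\Lambda^k$. A quantity is \emph{non-negligible} if it is at least $K^{-O(1)}$. Implied constants never depend on the instance or on the time parameters being chosen.

\subsection{Some Team Can Relay a Patroller}
This is the step that uses the lower bound on coverage.

\begin{lemma}\label{lem:some}
There is $1\le t\le K^{O(1)}$ with the following property. For any distinct cells $i,j$, there are sets $B\not\ni j$ and $B'\not\ni i$ of size $O(k)$ such that $A(B,B')=1$ and $P^t(B'+i,B+j)$ is non-negligible.
\end{lemma}
\begin{proof}
Write $m=P^t$, with $t$ to be fixed in Step 2. Let $R\subseteq V$ maximize $D_t(R)N^{-|R|}$. Some $k$-set $S$ has $D_t(S)\ge\psi(S)^2\ge N^{-k}$, so $|R|\le2k$ and $D_t(R)\ge N^{-2k}$. If $R=V$, take $B=V-j$ and $B'=V-i$; shifting patrollers along a path from $i$ to $j$ shows that $A(B,B')=1$. So assume $R\ne V$.

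By \eqref{eq:psd} and maximality,
\begin{equation}\label{eq:max}
m(B,B')\le N^{|B|-|R|}D_t(R)\qquad\text{for all }B,B'.
\end{equation}
For $r\in R$ and $u,v\notin R$, put
\[
X(r,v)=\frac{m(R,R-r+v)}{D_t(R)},\qquad Y(u,v)=\frac{m(R+u,R+v)}{D_t(R)}\le N .
\]

\emph{Step 1: two kinds of cells.} Fix $v\notin R$ and $k$-sets $B,B'$ with $v\in B'$. Apply Lemma~\ref{lem:tools}(a) to the monomials of $F_m$ indexed by $(B,B')$ and $(R,R)$, exchanging $z_v$. There are at most $N$ terms, so Cauchy--Schwarz gives
\[
\frac{m(B,B')}N\le\sum_{r\in R\setminus B'}m(B,B'-v+r)X(r,v)+\sum_{u\in B\setminus R}m(B-u,B'-v)Y(u,v).
\]
Multiply by $\psi(B)\psi(B')$ and sum over all $B$ and all $B'\ni v$. The left side becomes $x_v/N$, because $m\psi=\psi$. On the right, the coefficient of each $X(r,v)$ or $Y(u,v)$ has the form $\langle g,mg'\rangle$ with $\|g\|,\|g'\|\le1$, so it is at most $1$. Hence one of these $N$ numbers is at least $\delta/N^2$.

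If some $X(r,v)\ge\delta/N^2$, assign $v$ to one such $r$. Otherwise call $v$ \emph{free}. For a free $v$ and a suitable $u$, \eqref{eq:psd} gives $Y(v,v)\ge Y(u,v)^2/Y(u,u)\ge\delta^2/N^5$.

\emph{Step 2: connected sets of free cells.} Define $G'$ on $V\setminus R$ by joining $u$ and $v$ if a path of $G$ between them has all its interior cells in $R$. This graph is connected. Shifting along the path shows $A(R+u,R+v)=1$ for each of its edges. If both ends of the edge are free, then $D_t(R+u)$ and $D_t(R+v)$ are non-negligible. By \eqref{eq:diag}, so is $P(R+u,R+v)$. These bounds do not depend on $t$. By Lemma~\ref{lem:merge}, we can therefore fix $t\le K^{O(1)}$ so that $\|\phi_t(R+u)-\phi_t(R+v)\|\le1/N$ on every such edge.

If $u,v$ lie in one component of the subgraph induced by the free cells, their unit vectors are within distance $1$. Their inner product is then at least $1/2$, and so $Y(u,v)\ge\delta^2/(2N^5)$.

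Partition $V\setminus R$ into \emph{classes}: these components, and for each $r\in R$ the cells assigned to $r$. No two free classes are adjacent in $G'$. Hence any two classes are joined by a chain of at most $2|R|+1$ successively adjacent classes.

\emph{Step 3: crossing all classes at once.} Let $\Delta(B,B')=|B\triangle R|+|B'\triangle R|$. Obtain $\tilde m$ and $\tilde A$ from $m$ and $A$ by multiplying entry $(B,B')$ by $\Lambda^{-2\Delta(B,B')}$. Up to a constant, this only rescales the variables of $F_m$ and $F_A$. The monomial $(R,R)$ has $N^2$ single exchanges, each with $\Delta=2$. By \eqref{eq:max} and Lemma~\ref{lem:tools}(b), the entries of $\tilde m$ sum to at most $eD_t(R)$, and those of $\tilde A$ to at most $e$.

Take two variables $q_{v^+},q_{v^-}$ for each cell, and consider
\[
F_{\tilde m}(q_+,q_-)\,F_{\tilde A}(q_-,q_+)\in\V .
\]
Its coefficient $Z=\operatorname{tr}(\tilde m\tilde A)$ lies between $D_t(R)$ and $e^2D_t(R)$. Write $a\to b$ if $\rho(a,b)\ge\Lambda^{-O(1)}$. Taking the entry $(R,R)$ in one factor and a single exchange in the other gives the following arrows, where $r\in R$ and $u,v\notin R$.
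\[
\begin{array}{lll}
\text{arrow}&\text{entry used}&\text{valid when}\\\hline
u^+\to v^-&m(R+u,R+v)&u,v\text{ are in the same free class}\\
v^+\to r^+&m(R-r+v,R)&v\text{ is assigned to }r\\
r^-\to v^-&m(R,R-r+v)&v\text{ is assigned to }r\\
r^+\to r^-&A(R-r,R-r)&\text{always}\\
u^-\to v^+&A(R+u,R+v)&uv\text{ is an edge of }G'\\
r^+\to v^+&A(R,R-r+v)&\text{a path from $r$ to $v$ lies in }R+v\\
v^-\to r^-&A(R-r+v,R)&\text{a path from $r$ to $v$ lies in }R+v
\end{array}
\]
If $u,v$ are in the same class, at most three arrows lead from $u^+$ to $v^-$. The fifth row passes to an adjacent class. The last two rows handle $i\in R$ or $j\in R$; a suitable $v$ exists because $R\ne V$. So $O(k)$ arrows lead from $i^+$ to $j^-$. By Lemma~\ref{lem:tools}(c),
\[
Z\rho(i^+,j^-)=\sum_{B\not\ni j,\ B'\not\ni i}\tilde m(B'+i,B+j)\,\tilde A(B,B')
\]
is non-negligible. Since $\sum_{B,B'}\Lambda^{-\Delta(B,B')}=(1+1/\Lambda)^{2N}\le e^2$, some pair has non-negligible
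$m(B'+i,B+j)A(B,B')\Lambda^{-\Delta(B,B')}$. All three factors are at most $1$. Thus $\Delta(B,B')=O(k)$, and this pair is as required.
\end{proof}

\subsection{Every Long-Lived Team Can Relay a Patroller}

\begin{lemma}\label{lem:every}
For every constant $c_0>0$ there is $1\le s\le K^{O(1)}$ with the following property. Let $|R|=k-1$, and let $i,j\notin R$ be distinct. If $D_s(R)$, $D_s(R+i)$ and $D_s(R+j)$ are at least $K^{-c_0}$, then $P^s(R+i,R+j)$ is non-negligible. The implied constants depend only on $c_0$.
\end{lemma}
\begin{proof}
Take $t,B,B'$ from Lemma~\ref{lem:some}. By \eqref{eq:psd} and \eqref{eq:diag}, $d(B+j)$ and $d(B'+i)$ are non-negligible. Also $\alpha_j=d(R+j)/d(R)\le K^{O(1)}$, and likewise for $\alpha_i$. Hence $d(B)$, $d(B')$ and $P(B,B')$ are non-negligible.

Let $0<\eta\le K^{-c_0}/2$ be fixed below, and put $n=\lceil3(t+1)/\eta\rceil$ and $s=2n$. With variables $q_l=(q_{v,l})_{v\in V}$, consider
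\[
q_0^R\;q_s^{V\setminus R}\prod_{l=1}^sF_P(q_{l-1},q_l)\in\V .
\]
Here $Z=D_s(R)\in[K^{-c_0},1]$. The number $Z\rho(U,W)$ is the total weight of trajectories from $R$ to $R$ in which patrollers appear at the nodes of $U$ and disappear at the nodes of $W$. Inserting or removing a patroller at a given cell is a linear operator of norm at most $1$.

\emph{A potential that hardly depends on time.} Let $\mathsf r_v$ denote removal at $v$. For $l\ge1$ put
\[
h(v,l)=Z\rho\big((i,0),(v,l)\big)=\langle P^{s-l}e_R,\ \mathsf r_vP^le_{R+i}\rangle,\qquad w_v=h(v,n)+\eta .
\]
Consider the layers $n\le l\le n+t+1$. By \eqref{eq:psd}, $|h(v,l)-h(v,n)|\le\eta$ there. For distinct nodes $a,b$ in these layers,
\[
Z\rho(a,b)\le\|P^ne_R\|\,\|P^{n-t-1}e_R\|\le\sqrt Z(\sqrt Z+\eta)\le2Z .
\]
If $a$ is at cell $u$ and $b$ is at cell $v$, Lemma~\ref{lem:tools}(c) now gives
\begin{equation}\label{eq:potential}
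w_u\,\rho(a,b)\le(h(a)+2\eta)\rho(a,b)\le h(b)+4\eta\le5w_v .
\end{equation}

\emph{Borrowing the team of Lemma~\ref{lem:some}.} Consider the following trajectories.
\begin{enumerate}
\item Go from $R$ to $R$ in $n$ steps, and replace $R$ by $B$ at layer $n$.
\item Go from $B$ to $B'$ in one step, and insert $i$ at layer $n+1$.
\item Go from $B'+i$ to $B+j$ in $t$ steps, and replace $B+j$ by $R$ at layer $n+t+1$.
\item Go from $R$ to $R$ in the remaining steps.
\end{enumerate}
A replacement inserts or removes only cells of the symmetric difference. Let $U$ and $W$ be the nodes of insertion and removal. Then $|U|=|W|=r$ with $1\le r=O(k)$. Giving each node the weight of its cell,
\[
\frac{w^W}{w^U}=\frac{w^R}{w^B}\cdot\frac1{w_i}\cdot\frac{w^{B}w_j}{w^R}=\frac{w_j}{w_i}.
\]
By \eqref{eq:potential}, Lemma~\ref{lem:tools}(d) applies once the weights on $W$ are multiplied by $5$. Therefore
\[
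D_s(R)^2\,P(B,B')\,P^t(B'+i,B+j)\le\rho(U,W)\le(5er)^r\,w_j/w_i .
\]
So $w_j\ge K^{-c_1}w_i$ for a constant $c_1\ge0$ that does not depend on $\eta$. Moreover, $w_i\ge D_n(R)D_n(R+i)\ge K^{-2c_0}$. Now fix $\eta=\frac12K^{-c_1-2c_0}$. Then $s\le K^{O(1)}$ and $h(j,n)\ge\eta$. A last use of Lemma~\ref{lem:tools}(c) gives
\[
P^s(R+i,R+j)=h(j,s)\ge h(j,n)\,\rho\big((j,n),(j,s)\big)\ge\eta\,D_n(R)D_n(R+j)\ge\eta K^{-2c_0}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
We find $\tau\le K^{O(1)}$ for which block $k$ of $P^\tau$ is close to rank one. Write $D=D_\tau$ and $\phi=\phi_\tau$, and define the non-negligible numbers
\[
\theta=\frac1{16N^{2k}},\qquad\theta_1=\Big(\frac{\theta}{k^kN^k}\Big)^2,\qquad\zeta=\frac1{2k^2N^k}.
\]

\emph{Neighboring states.} Let $R+i$ and $R+j$ be distinct $k$-sets with $D\ge\theta_1$. We claim that, for a suitable $\tau$,
\begin{equation}\label{eq:near}
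\|\phi(R+i)-\phi(R+j)\|^2\le\zeta .
\end{equation}
Apply Lemma~\ref{lem:tools}(a) to the monomials $(R+i,R+i)$ and $(R+j,R+j)$ of $F_{P^\tau}$, exchanging $z_i$:
\[
\sqrt{D(R+i)D(R+j)}\le P^\tau(R+i,R+j)+\sqrt{D(R)D(R+i+j)} .
\]
So the left side of \eqref{eq:near} is at most $2\sqrt{D(R)}/\theta_1$. This proves the claim if $D(R)\le(\zeta\theta_1/2)^2$. For the other case, fix an absolute $c_0$ with $K^{-c_0}\le(\zeta\theta_1/2)^2$, take $s$ from Lemma~\ref{lem:every}, and require $\tau\ge s$. Since $D_s\ge D$, that lemma shows that $P^s(R+i,R+j)$ is non-negligible. Lemma~\ref{lem:merge} then gives \eqref{eq:near} for a single $\tau\le K^{O(1)}$ that works for all $R,i,j$.

\emph{Arbitrary states.} For a $k$-set $S$, let $g_S=\sum_BP^\tau(B,S)$. By (V1), $\sum_Sg_Sz^S\in\V$. By \eqref{eq:psd}, $D(S)\le g_S\le N^k\sqrt{D(S)}$. If $S\ne S'$, Lemma~\ref{lem:tools}(a) lets us move one of them a single exchange closer to the other while dividing its $g$-value by at most $k$. Repeat until they meet. If $D(S),D(S')\ge\theta$, this joins them by at most $k$ exchanges through sets with $D\ge\theta_1$. By \eqref{eq:near},
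\[
1-\langle\phi(S),\phi(S')\rangle\le k^2\zeta/2=1/(4N^k).
\]
Hence $|P^\tau(S,S')-\sqrt{D(S)D(S')}|\le1/(4N^k)$. This also holds if $D(S)$ or $D(S')$ is below $\theta$, since both terms then lie in $[0,\sqrt\theta]$. So block $k$ of $P^\tau$ is within $1/4$ of a rank-one matrix in operator norm. It follows that $\mu^{2\tau}\le1/4$, and $1-\mu\ge1/(2\tau)\ge K^{-O(1)}$.

\emph{Finite horizons.} Take the least $\ell\ge1$ with $N^k\mu^\ell\le\epsilon/6$, and apply Lemma~\ref{lem:window} with tolerance $\epsilon/6$. If $t-s\ge K^C\epsilon^{-4}$ for a large absolute $C$, we find $[a,a+\ell]\subseteq[s,t]$ on which $p_T$ and $p^*$ are within $\epsilon/6$. By \eqref{eq:mix}, the $p_T$-law of $(S_a,S_{a+\ell})$ is within $\epsilon/3$ of a product law. It is therefore within $\epsilon$ of the product of its own marginals. Since $p_T$ is Markov, the past and the future are generated separately from $S_a$ and $S_{a+\ell}$. Thus $\beta(s,t)\le\epsilon$. \qed

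\subsection{Why Two-Way Roads?}
The theorem does not extend to directed terrains, even for one patroller.

\begin{proposition}
For every $n\ge3$ there is a strongly connected directed terrain with $2n$ cells, with waiting allowed, on which the max-entropy patrol of one patroller with uniform coverage has $\beta(s,t)>1/4$ whenever $0<t-s\le2^{n-3}$.
\end{proposition}
\begin{proof}
Take two copies of $\{1,\dots,n\}$. Allow the move $i\to j$ when $j\le i+1$. The move $n\to1$ changes copy, and all others stay in the same copy. Put $a_i=2^{-i}$ for $i<n$, $a_n=2^{1-n}$, $b_1=1$, and $b_j=2^{j-2}$ for $j\ge2$. Giving each allowed move probability $a_ib_j$ defines a doubly stochastic chain. From the uniform start, the probability of a feasible trajectory is a product of weights of its space-time nodes. By Gibbs' inequality, this chain is the max-entropy implementation. In each step it changes copy with probability $2^{1-n}/n$, whereas independent positions lie in different copies with probability $1/2$. So $\beta(s,t)\ge\frac12-(t-s)2^{1-n}/n$.
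\end{proof}

\section{Conclusions}
On connected undirected terrains with waiting, fully used patrollers and steady coverage in $[\delta,1)$, a max-entropy patrol forgets within $(N/\delta)^{O(k)}$ steps. The exponent must grow linearly in $k$, even where a simple alternative forgets in constant time. A small team thus has a polynomial guarantee, while a large team may keep an observation useful for exponentially long. We have not optimized $C$ or $\delta_0$. For fixed small $\delta$ our bounds are $2^{\Omega(k)}$ and $2^{O(k\log k)}$, and closing this gap remains open. So does the case in which patrollers may share a cell.

\begin{thebibliography}{99}\small
\bibitem{AB} F.~Ardila and A.~Boocher. The closure of a linear space in a product of lines. \emph{J. Algebraic Combin.}, 2016.
\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.}, 2020.
\bibitem{BGLW} S.~Bravyi, D.~Gosset, Y.~Liu and B.~Wong. Efficient quantum algorithm for Heisenberg spin systems. arXiv:2607.14401.
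\bibitem{Burda} Z.~Burda, J.~Duda, J.~M.~Luck and B.~Waclaw. Localization of the maximal entropy random walk. \emph{Phys. Rev. Lett.}, 2009.
\bibitem{CL} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
\bibitem{DHN} P.~Diaconis, S.~Holmes and R.~Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{FFU} R.~Fern\'andez, J.~Fr\"ohlich and D.~Ueltschi. Mott transition in lattice boson models. arXiv:math-ph/0509060.
\bibitem{GJB} M.~George, S.~Jafarpour and F.~Bullo. Markov chains with maximum entropy for robotic surveillance. \emph{IEEE Trans. Automat. Control}, 2019.
\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 2004.
\bibitem{JL} C.~Jiang and Z.~Li. Algebraic reverse Khovanskii--Teissier inequality via Okounkov bodies. arXiv:2112.02847.
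\bibitem{LX} B.~Lehmann and J.~Xiao. Correspondences between convex geometry and complex geometry. \emph{\'Epijournal G\'eom. Alg\'ebrique}, 2017.
\bibitem{Madow} W.~G.~Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 1949.
\bibitem{Mih} M.~Mihelich, B.~Dubrulle, D.~Paillard, D.~Faranda and Q.~Kral. Maximum Kolmogorov--Sinai entropy vs minimum mixing time in Markov chains. arXiv:1506.08667.
\bibitem{OAI} OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.
\bibitem{RT} C.~Rayudu and J.~Takahashi. Spectral gap of Lee--Yang Hamiltonians. arXiv:2607.10765.
\bibitem{RU} F.~R\"ohrle and M.~Ulirsch. Logarithmic concavity of bimatroids. arXiv:2402.15317.
\bibitem{Tsai} J.~Tsai, Z.~Yin, J.~Kwak, D.~Kempe, C.~Kiekintveld and M.~Tambe. Urban security: Game-theoretic resource allocation in networked physical domains. \emph{AAAI}, 2010.
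\bibitem{Wei} D.~Wei. Generators of stability-preserving semigroups, spectral gaps, and classical ground-state computation. arXiv:2609.26802.
\bibitem{XDTN} H.~Xu, S.~Dughmi, M.~Tambe and V.~L.~Noronha. Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912.
\bibitem{Xu15} H.~Xu, A.~X.~Jiang, A.~Sinha, Z.~Rabinovich, S.~Dughmi and M.~Tambe. Security games with information leakage: Modeling and computation. \emph{IJCAI}, 2015.
\end{thebibliography}
\end{document}
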